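# Optimal matrix encodings and exact enumeration of truncated vine copula structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pfeifer and Kovács proved that a regular vine on $n$ variables and a perfect elimination ordering determine a unique matrix, which can be built in $O(n^3)$ steps. We strengthen this result for vines truncated at an arbitrary level $t$. With no ordering supplied, we build in optimal time $O(nt)$ a canonical matrix that two vines share exactly when they differ by a relabelling. We count the matrices of each vine, and we give a linear-time code without redundancy. The code shows that, with $m=n-t+1$, there are exactly
$$\frac{n!}{m!}\,m^{m-2}\,2^{(t-1)(2n-t-4)/2}$$
truncated vines. We also count them up to relabelling. The formulas of Cayley, Morales-Nápoles, and Joe, Cooke and Kurowicka are boundary cases of these counts.

## 1 Introduction and related work

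A vine copula describes a multivariate distribution by pair copulas placed on a sequence of trees (Bedford and Cooke, 2002). In high dimensions it is common to keep only the first $t$ trees (Brechmann et al., 2012). Model selection then has to store, compare and generate truncated structures. For example, the random search of Vatter and Nagler (2025) draws full vines uniformly, and its authors name sampling methods that incorporate truncation as a direction for further work.

Morales-Nápoles (2011) encoded full vines by triangular matrices and showed that there are $\frac{n!}{2}2^{\binom{n-2}{2}}$ such vines. Dißmann et al. (2013) made these matrices a standard computational tool. Pfeifer and Kovács (2022) gave a column-wise and a row-wise construction, each with $O(n^3)$ comparisons. Their main theorem states that the two constructions agree for a fixed perfect elimination ordering, and they showed that there are at least $2^{n-1}$ such orderings.

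More is known for full vines. Each has exactly $2^{n-1}$ sampling orders and matrices (Cooke et al., 2015; Killiches et al., 2018). Joe et al. (2011) generated full vines from binary arrays and counted them up to relabelling. Tran et al. (2026) identified this count with those of maximal Arrow's single-peaked domains and of certain extremal lattices, where a recursion was already available.

For truncated vines, Kiriliouk et al. (2025) construct a matrix by repeatedly deleting a variable. Tran and Tsujie (2023) and Tran et al. (2024) develop the corresponding elimination orderings for the wider class of MAT-labeled graphs. Accordingly, Theorems 1–4 below are forms of known facts, proved here to keep the paper self-contained.

To our knowledge, the following results are new.

- A canonical matrix can be found in linear time, which gives a linear-time isomorphism test. This is new for full vines too.
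- The number of matrices of a truncated vine has an exact formula that depends only on the last tree.
- Truncated vines have a bijective linear-time code. It gives their number and an exactly uniform sampler, whereas truncating a uniform full vine is asymptotically singular to the uniform distribution.
- Their isomorphism classes have an explicit generating function at every truncation level.

Section 2 fixes the notation. Section 3 describes how a vine grows by one variable. Section 4 contains the algorithms and the enumeration, and ends with the main result, Theorem 12. Section 5 concludes.

## 2 Preliminaries

### 2.1 Graph structures

Write $[n]=\{1,\dots,n\}$. A vertex is *simplicial* if its neighbours form a clique. An ordering $r_1,\dots,r_n$ is a *perfect elimination ordering* (PEO) of a graph if each $r_j$ is simplicial in the subgraph induced by $r_j,\dots,r_n$.

Running times refer to a random access machine with words of $O(\log n)$ bits. We use the following classical facts.

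**(A)** The Prüfer code is a bijection between the trees on $[m]$, $m\ge2$, and $[m]^{m-2}$. Both directions take linear time (Caminiti et al., 2007). By Cayley's forest formula, exactly $(d+1)m^{m-d-2}$ of these trees contain a given path with $d$ edges.

**(B)** Root a tree with $m$ nodes at $K$, and let $\eta_K(v)$ be the number of descendants of $v$, including $v$. The tree can be reduced to $K$ by successive leaf deletions in $m!/\prod_v\eta_K(v)$ ways (Knuth, 1973, Exercise 5.1.4–20).

**(C)** Consider rooted trees with node labels from a fixed alphabet. The children of all nodes can be ordered in linear time so that isomorphic inputs give isomorphic ordered trees. This is done by the level-by-level sorting of Aho et al. (1974, Section 3.2).

**(D)** Let a group act on a finite tree by automorphisms. The number of node orbits plus the number of edge orbits exceeds by one the number of orbits of pairs (edge, endpoint) (Otter, 1948). Indeed, these pairs correspond equivariantly to the nodes and edges other than the central node or central edge.

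### 2.2 Truncated vines

**Definition 1.** Let $1\le t\le n$. A *$t$-vine* $V$ on a set $N_1$ of $n$ variables is a sequence of trees $T_1,\dots,T_t$, where $T_k$ has node set $N_k$ and edge set $N_{k+1}$. For $k\ge2$, adjacent nodes of $T_k$ must have a common endpoint in $T_{k-1}$. This is the *proximity condition*.

Throughout, $m=n-t+1$ is the number of nodes of $T_t$. An $(n-1)$-vine is *full*. Appending a one-node tree turns it into an $n$-vine, and we identify the two. An *isomorphism* of vines is a bijection of the variables that carries each tree to the corresponding tree.

The members of $N_k$, $k\le t+1$, are the *cells of level $k$*. A cell is *below* $e$ if it is reached from $e$ by passing to an endpoint zero or more times. The *cluster* $U(e)$ is the set of variables below $e$. The *label* of $e=\{u,v\}$ is $D|S$, where $D=U(u)\triangle U(v)$ contains the conditioned variables and $S=U(u)\cap U(v)$. In a copula model, this edge carries the pair copula $c_{D|S}$.

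A vine is stored by adjacency lists, with pointers from edges to their endpoints. Labels need not be stored. For $t<n$ there are $\sum_{k=1}^t(n-k)\ge nt/2$ edges, so $O(nt)$ is linear time.

**Definition 2.** For $1\le k\le t$, the graph $G_k$ joins two variables if they lie together in the cluster of a cell of level at most $k+1$. A *PEO of $V$* is a common PEO of $G_1,\dots,G_t$.

For full vines this agrees with the definition of Pfeifer and Kovács (2022), since empty and complete graphs impose no condition.

## 3 Graphical representations of truncated vines

### 3.1 Representation by a sequence of attachments

**Definition 3.** A *flag* with *top* $b_k$ is a sequence $(b_1,\dots,b_k)$ with $b_i\in N_i$, in which each $b_i$, $i<k$, is an endpoint of $b_{i+1}$.

A cell of level $k$ is the top of $2^{k-1}$ flags. To *attach* a new variable $x$ along a flag $(b_1,\dots,b_t)$, put
$$a_1=x,\qquad a_{k+1}=\{a_k,b_k\}\quad(1\le k\le t),$$
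and add the leaf $a_k$ and the edge $a_{k+1}$ to each $T_k$. The result is a $t$-vine, because $a_k$ and $b_k$ share the endpoint $b_{k-1}$ for $k\geq2$. The cells containing $x$ are exactly $a_1,\dots,a_{t+1}$, and induction on $k$ gives
$$U(a_{k+1})=U(b_k)\cup\{x\}.\tag{1}$$
Hence the neighbourhood of $x$ in $G_k$ is $U(b_k)$, and $G_k-x$ is the corresponding graph of the old vine.

**Theorem 1.** *Let $n>t$ and let $v$ be a leaf of $T_t$. Then $V$ arises in exactly one way from an attachment with $a_t=v$.*

*Proof.* Put $a_t=v$ and let $a_{t+1}$ be its edge. Suppose that $k<t$ and $a_{k+1}$ is a leaf of $T_{k+1}$. Deleting the edge $a_{k+1}$ splits $T_k$ into two components. If both contained an edge, proximity would make $T_{k+1}-a_{k+1}$ disconnected. So an endpoint of $a_{k+1}$ is a leaf of $T_k$. Only one endpoint is a leaf, since $T_k$ has at least two edges. We are forced to take it as $a_k$.

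Let $b_k$ be the other endpoint of $a_{k+1}$. For $k\ge2$, the edge $b_k$ of $T_{k-1}$ meets $a_k=\{a_{k-1},b_{k-1}\}$. It cannot do so at the leaf $a_{k-1}$, so it contains $b_{k-1}$. Thus $(b_1,\dots,b_t)$ is a flag, and deleting $a_1,\dots,a_{t+1}$ leaves a $t$-vine. ∎

We call this deletion *removing the leaf $v$*, or *removing the variable $a_1$*.

**Theorem 2.** *If $e$ has level $k$, then $|U(e)|=k$ and the cells below $e$ form a full vine $V_e$ on $U(e)$. Distinct cells have distinct clusters. Every clique of $G_k$ has at most $k+1$ vertices.*

*Proof.* We use induction on $n$, the case $n=1$ being trivial. If $n=t$, regard $V$ as a $(t-1)$-vine. We may therefore assume that $V$ arises from an attachment.

The claims about sizes and distinctness follow from (1). The cells below $a_{k+1}$ are obtained by attaching $x$ to the $k$-vine $V_{b_k}$ along $(b_1,\dots,b_k)$, so they form a full vine. Finally, $x$ has only $k$ neighbours in $G_k$, and cliques avoiding $x$ are covered by induction. ∎

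For an endpoint $u$ of $e$, let $\delta(e,u)$ be the unique variable in $U(e)\setminus U(u)$. If $e=\{u,v\}$ has level 2, then $\delta(e,u)=v$. At higher levels, let $w$ be the common endpoint of $u$ and $v$. Since $U(w)\subseteq U(u)$,
$$\delta(e,u)=\delta(v,w).\tag{2}$$
So all values of $\delta$ can be computed in constant time per cell, without listing any cluster.

The *word* of a flag is the sequence $c_1=b_1$, $c_k=\delta(b_k,b_{k-1})$. It satisfies $U(b_k)=\{c_1,\dots,c_k\}$. By (1), attaching $x$ along the flag creates the labels
$$x\,c_k\mid c_1\dots c_{k-1}\qquad(1\le k\le t).\tag{3}$$

### 3.2 Attachments and the chordal graph sequence

**Theorem 3.** *Let $n>t$. A variable $x$ is simplicial in all of $G_1,\dots,G_t$ if and only if $V$ arises by attaching $x$. Such variables correspond bijectively to the leaves of $T_t$.*

*Proof.* After an attachment, the neighbourhood $U(b_k)$ of $x$ is a clique of $G_k$.

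Conversely, let $x$ be simplicial in every $G_k$. No tree has an isolated node, so $x$ lies in some cell of each level. If it lay in two cells of level $k+1$, the union of their clusters would be a clique of $G_k$ with at least $k+2$ vertices. This contradicts Theorem 2. So $x$ lies in exactly one cell $a_k$ of each level $k$.

Every edge at $a_k$ contains $x$ in its cluster. Hence $a_k$ is a leaf with edge $a_{k+1}$, and this is the sequence found in the proof of Theorem 1. The variable determines the leaf $a_t$, and by Theorem 1 each leaf determines one variable. ∎

## 4 Matrix encoding of truncated vines

From now on $t<n$, except in Theorems 9 and 11, where $t=n$ is also allowed.

**Definition 4.** Put $h_j=\min(t,n-j)$. A *$t$-array* is an $n\times n$ matrix $M$ of the following form. Its diagonal is an ordering $r_1,\dots,r_n$ of the variables. In column $j$, the entries $c_{j,k}=M_{n-k+1,j}$, $1\le k\le h_j$, are distinct members of $\{r_{j+1},\dots,r_n\}$. All other entries are zero and are not stored. We call $M$ a *matrix of $V$* if, for every $k\le t$, the edge labels of $T_k$ are
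$$r_j\,c_{j,k}\mid c_{j,1}\dots c_{j,k-1}\qquad(1\le j\le n-k).$$

### 4.1 Column-wise algorithms

Algorithm 1 is the deletion procedure of Morales-Nápoles (2011) and Kiriliouk et al. (2025), implemented through (2). Algorithm 2 inverts it. Its running minimum plays the role of the maximum matrix of Dißmann et al. (2013).

> **Algorithm 1: from a vine and an ordering $r$ to a matrix**
>
> 1. Compute $\delta$ and write $r$ on the diagonal.
> 2. For $j=1,\dots,n-1$, set $a:=r_j$ and do the following for $k=1,\dots,h_j$.
>    - Reject if $a$ is not a leaf of the current $T_k$.
>    - Let $e$ be its edge and set $c_{j,k}:=\delta(e,a)$.
>    - Delete $a$ and $e$ from $T_k$, and set $a:=e$.

> **Algorithm 2: from a $t$-array to a vine**
>
> 1. Start with the single cell $e(n,1)=r_n$.
> 2. For $j=n-1,\dots,1$, do the following.
>    - For $k\le h_j$, let $i_k$ be the least diagonal position of $c_{j,1},\dots,c_{j,k}$, and set $b_k:=e(i_k,k)$.
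>    - Reject unless $(b_1,\dots,b_{h_j})$ is a flag with word $c_{j,1},\dots,c_{j,h_j}$.
>    - Attach $r_j$ along this flag. Call the new cells $e(j,1),\dots,e(j,h_j+1)$ and compute $\delta$ for them.

**Theorem 4.** *An ordering is the diagonal of a matrix of $V$ if and only if it is a PEO of $V$. The matrix is then unique.*

*Proof.* Either condition makes $r_1$ simplicial in every $G_k$. For a PEO this holds by definition. For a matrix, the only clusters containing $r_1$ are the nested ones read from the first column.

By Theorem 3, $V$ then arises by attaching $r_1$ to a smaller vine $V'$. By (3), the matrices of $V$ with first diagonal entry $r_1$ are exactly the matrices of $V'$ extended by a column holding the word of the attachment flag. The PEOs of $V$ starting with $r_1$ are exactly the PEOs of $V'$ preceded by $r_1$. Induction completes the proof, with $V'$ regarded as a $(t-1)$-vine when it has $t\ge2$ variables. ∎

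In particular, any two correct matrix-building algorithms agree once the diagonal is fixed.

**Theorem 5.** *Algorithm 1 accepts exactly the PEOs of $V$ and returns their matrices. Algorithm 2 accepts exactly the matrices of $t$-vines and returns the unique vine represented. Both run in time $O(nt)$.*

*Proof.* By the proof of Theorem 1, a round of Algorithm 1 succeeds exactly when $r_j$ can be removed. It then records $\delta(a_{k+1},a_k)=c_k$, as (3) requires. Theorem 3 gives the first claim.

By the proof of Theorem 4, an array represents a vine exactly when each column is the word of a flag in the vine represented by the columns to its right. The earliest variable in the cluster of $e(i,k)$ is $r_i$. So $e(i_k,k)$ is the only cell that can have cluster $\{c_{j,1},\dots,c_{j,k}\}$. This cell exists because $k\le t$ and $k\le n-i_k+1$. This gives the second claim.

Both algorithms spend constant time per entry. ∎

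**Theorem 6.** *The number of PEOs of $V$, and hence of its matrices, is*
$$P(V)=2^{t-1}\sum_{K\in N_t}\frac{m!}{\prod_{v\in N_t}\eta_K(v)},\tag{4}$$
*where $\eta_K$ refers to $T_t$. Moreover,*
$$2^{n-1}\le P(V)\le 2^t(n-t)!.$$
*The lower bound is attained exactly when $T_t$ is a path, and the upper bound exactly when it is a star.*

*Proof.* By Theorem 3, the first $n-t$ entries of a PEO correspond to a sequence of leaf deletions reducing $T_t$ to one node. By (B), the sum in (4) counts these sequences. A full vine on $t$ variables remains. In each of the next $t-1$ steps the last nontrivial tree has two leaves, which gives the factor $2^{t-1}$.

A tree with $i\ge3$ nodes has at least $2$ leaves, with equality only for a path. It has at most $i-1$ leaves, with equality only for a star. Both shapes are preserved by leaf deletion. Multiplying over the steps puts the sum between $2^{m-1}$ and $2(m-1)!$, with the stated equality cases. ∎

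**Example 1.** Take the first two trees of the running example of Pfeifer and Kovács (2022). The edges of $T_1$ are $12,23,34,35$, and $T_2$ is the star with centre $23$. The ordering $4,1,2,3,5$ gives
$$\begin{bmatrix}4&&&&\\0&1&&&\\0&0&2&&\\2&3&5&3&\\3&2&3&5&5\end{bmatrix}.$$
This 2-vine has $2^2\cdot3!=24$ matrices, while each of its completions to a full vine has $16$.

### 4.2 A row-wise code without redundancy

Since $P(V)$ varies with $V$, we cannot count truncated vines by dividing the number of matrices by a constant. We instead record exactly the information needed to recover each tree from the next one. Kurowicka (2011) and Kovács and Szántai (2017) also build vines from the last tree downwards, for the purpose of fitting them.

> **Algorithm 3: encoding the first tree of a $t$-vine on $[n]$, $t\ge2$**
>
> 1. Root $T_1$ at $n$ and name each edge by its endpoint farther from the root. Then $(T_2,\dots,T_t)$ becomes a $(t-1)$-vine $V^+$ on $[n-1]$. Let $Y$ be its first tree.
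> 2. Let $\mu(i)$ be the least neighbour of $i$ in $Y$. Call $(i,0)$ the end at which edge $i$ meets edge $\mu(i)$, and $(i,1)$ its other end.
> 3. For each ordered pair $(i,j)$ of neighbours in $Y$, let $(i,\beta(i,j))$ be the end at which edge $i$ meets edge $j$. List the bits $\beta(i,j)$ with $j\ne\mu(i)$ in lexicographic order of $(i,j)$.
> 4. Take $n-1$ disjoint segments with ends $(i,0),(i,1)$. For each edge $ij$ of $Y$, identify $(i,\beta(i,j))$ with $(j,\beta(j,i))$. Number the nodes of the resulting graph $Q$ in the lexicographic order of their least ends. Let $\rho$ be the number of the node corresponding to the root.
> 5. Return $(V^+,\beta,\rho)$.

**Theorem 7.** *Algorithm 3 is a bijection*
$$\{t\text{-vines on }[n]\}\longrightarrow\{(t-1)\text{-vines on }[n-1]\}\times\{0,1\}^{n-3}\times[n].$$
*Consequently, for every $1\le t<n$, the $t$-vines on $[n]$ are in bijection with*
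$$[m]^{m-2}\times\prod_{s=m+1}^{n}\big(\{0,1\}^{s-3}\times[s]\big),\tag{5}$$
*and both directions take time $O(nt)$. The number of $t$-vines on $[n]$ is*
$$\nu(n,t)=\frac{n!}{m!}\,m^{m-2}\,2^{(t-1)(2n-t-4)/2}.\tag{6}$$

*Proof.* There are $2(n-2)$ ordered pairs of neighbours in $Y$. The $n-1$ bits $\beta(i,\mu(i))$ are zero, so $n-3$ bits are listed.

First, $Q$ is a tree with $n$ nodes for arbitrary $Y$ and $\beta$. To see this, replace each identification by a linking edge. The resulting graph is connected because $Y$ is. It has $2n-2$ nodes and $2n-3$ edges, so it is a tree. Contracting its $n-2$ links gives $Q$.

Suppose the data come from a vine. Identified ends then represent the same variable, so there is a surjection from the nodes of $Q$ to those of $T_1$. Both trees have $n$ nodes, so this map is an isomorphism preserving edge names. In particular, $\rho$ is well defined. We recover $T_1$ by labelling node $\rho$ with $n$, and every other node with the name of its first edge towards $\rho$. This proves injectivity.

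Now apply the same recipe to an arbitrary triple. It gives a tree $T_1$ on $[n]$. Edges adjacent in $Y$ meet in $T_1$, so $T_1$ and $V^+$ form a $t$-vine. Edge $i$ meets its neighbour $j$ precisely at the node containing $(i,\beta(i,j))$. Encoding this vine therefore returns the same $V^+$ and $\beta$, and hence the same $Q$ and $\rho$. This proves surjectivity.

Either direction touches only two trees and takes $O(n)$ steps, using bucket sorting. Apply the bijection $t-1$ times and then use the Prüfer code to obtain (5). Formula (6) follows from $\sum_{s=m+1}^n(s-3)=(t-1)(2n-t-4)/2$. ∎

For $t=1$, formula (6) is Cayley's $n^{n-2}$. For $t=n-1$, it is the formula of Morales-Nápoles.

**Example 2.** In Example 1, the edges $12,23,35,34$ receive the names $1,2,3,4$. The tree $Y$ is a star with centre $2$ and Prüfer word $(2,2)$. The listed bits are $\beta(2,3)=\beta(2,4)=1$. The nodes of $Q$, in order, correspond to the variables $2,1,3,5,4$, so $\rho=4$. This is one of $16\cdot4\cdot5=320$ codes.

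Drawing the coordinates of (5) independently and uniformly gives an exactly uniform $t$-vine. The next theorem shows that a sampler for full vines cannot simply be truncated for this purpose.

**Theorem 8.** *The total variation distance between a uniform $t$-vine on $[n]$ and the first $t$ trees of a uniform full vine on $[n]$ is $1-O(m^{-1/3})$, with an absolute implied constant.*

*Proof.* Let $\Delta$ be the distance in $T_t$ between two distinct, uniformly chosen nodes. For a uniform $t$-vine, Theorem 7 shows that $T_t$ is a uniform tree on $[m]$ after renaming. At most $m^{d-1}$ possible paths with $d$ edges join two given nodes. So (A) gives $\Pr(\Delta=d)\le(d+1)/m$, and $\Pr(\Delta\le L)\le2L^2/m$ for integers $L\geq1$.

For a uniform full vine, $T_t$ is instead distributed, after renaming, as the first tree of a uniform full vine on $[m]$. Let $W_s$ be the expected sum of distances over unordered pairs in the first tree of a uniform full vine on $[s]$.

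Condition on $V^+$, and take nodes $i,j$ at distance $d$ in $Y$. The path of $T_1$ with first edge $i$ and last edge $j$ uses an interior node of their $Y$-path as an edge exactly when the two relevant bits at that node differ. At least one of these bits is free, so this has probability $1/2$. The expected length is therefore $2+(d-1)/2$. Every path with at least two edges arises from one pair $\{i,j\}$, so
$$W_s=(s-1)+\tfrac32\tbinom{s-1}{2}+\tfrac12W_{s-1},\qquad W_2=1.$$
By induction, $W_s\le3\binom s2$. Markov's inequality gives $\Pr(\Delta\le L)\ge1-3/L$ in this second model. Taking $L=\lceil m^{1/3}\rceil$ proves the claim. ∎

### 4.3 The canonical matrix

We now remove the dependence on both the ordering and the names of the variables.

Fix a flag $A$ with top $K\in N_t$, and root $T_t$ at $K$. Let $v\ne K$ have parent $p$, and put $e=\{p,v\}$. By Theorem 1, $V_e$ arises from $V_p$ by a unique attachment with $a_t=v$. Write $x_v$ for the attached variable and $F_v$ for the flag used, whose top is $p$. Write $A_v=(a_1,\dots,a_t)$ for the newly created flag, whose top is $v$. Put $A_K=A$.

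**Definition 5.** Let $F=(b_1,\dots,b_t)$ and $A'$ be flags with the same top. The *colour of $F$ relative to $A'$* is a word of $t-1$ bits. Its $k$th bit is $0$ if $\delta(b_{k+1},b_k)$ precedes the other conditioned variable of $b_{k+1}$ in the word of $A'$, and $1$ otherwise.

Read from the top downwards, each bit selects one endpoint. So, for fixed $A'$, the $q=2^{t-1}$ colours correspond bijectively to the flags with that top.

Give each edge $\{p,v\}$ the colour of $F_v$ relative to $A_p$. Denote the resulting coloured rooted tree by $C(V,A)$. All these constructions commute with isomorphisms.

**Theorem 9.** *The map*
$$(V,A)\longmapsto\big((V_K,A),\,C(V,A)\big)$$
*induces a bijection on isomorphism classes. Its image consists of all pairs formed by a full vine on $t$ variables with a flag of length $t$, and a rooted tree with edges coloured from $q$ colours. Any isomorphisms of the two components are induced by one isomorphism of flagged vines.*

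*Proof.* List the nodes of $T_t$ as $K,v_1,\dots,v_{m-1}$, with parents before children. Remove the leaves $v_{m-1},\dots,v_1$ in turn. The cells $a_k,b_k$ involved in removing $v$ lie below its parent edge $e$, and they exhibit $V_e$ as an attachment. By uniqueness, they form $A_v$ and $F_v$. The vine left at the end is $V_K$.

Thus $V$ is rebuilt from $V_K$ by attaching $x_{v_1},\dots,x_{v_{m-1}}$. When $v$ is reached, $A_p$ is already known. The edge colour determines $F_v$, and the attachment creates $A_v$. Given isomorphisms of the two components, we can therefore extend the isomorphism of $V_K$ step by step, sending $x_v$ to the variable of the corresponding node.

The same construction can be run with any flagged full vine and any coloured rooted tree. This proves surjectivity. ∎

Call a flag $(b_1,\dots,b_k)$ *central* if, for $2\le i<k$, the cell $b_{i-1}$ is the common endpoint of the two endpoints of $b_{i+1}$. A central flag is determined by its last two cells. So every cell of level at least 2 is the top of exactly two central flags. Their words correspond to the two natural orders used by Morales-Nápoles (2011) and Joe et al. (2011).

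> **Algorithm 4: the canonical matrix**
>
> 1. For each of the one or two centre nodes $K$ of $T_t$, and each central flag $A$ with top $K$, do the following.
>    - Compute $C(V,A)$ and order the children of its nodes canonically, using (C).
>    - Let $K,v_1,\dots,v_{m-1}$ be its preorder, and let $c_1,\dots,c_t$ be the word of $A$.
>    - Run Algorithm 1 with $r=(x_{v_{m-1}},\dots,x_{v_1},c_t,\dots,c_1)$.
>    - Replace each $r_j$ by $j$ throughout the matrix.
> 2. Return the lexicographically least of these matrices, denoted $M^*(V)$.

**Theorem 10.** *Algorithm 4 runs in time $O(nt)$. Two $t$-vines $V,V'$ are isomorphic if and only if $M^*(V)=M^*(V')$.*

*Proof.* Removing $x_{v_{m-1}},\dots,x_{v_1}$ leaves $V_K$. Write $A=(b_1,\dots,b_t)$. In $V_{b_k}$, viewed as a $(k-1)$-vine, removing the leaf other than $b_{k-1}$ removes $c_k$ and leaves $V_{b_{k-1}}$. So $r$ is a PEO. It follows that $M^*(V)$ represents a relabelled copy of $V$, and equal outputs imply isomorphism.

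Conversely, an isomorphism $V\to V'$ matches the candidate flags of the two vines. For matching flags, the ordered coloured trees are isomorphic by (C). By Theorem 9, some isomorphism of flagged vines induces this isomorphism of ordered trees. It sends $r_j$ to $r'_j$ for every $j$, so the renamed matrices coincide. The two sets of candidate matrices are therefore equal.

There are at most four candidates. The flags $F_v$ and $A_v$ are found in $O(t)$ steps from $a_t=v$ and $b_t=p$. Indeed, $b_{k-1}$ is the common endpoint of $a_k$ and $b_k$, and $a_{k-1}$ is the other endpoint of $a_k$. For each $p$, we write the positions in the word of $A_p$ into a reusable table, after which each colour at $p$ costs $O(t)$.

To apply (C), subdivide each edge by $t-1$ nodes carrying its bits, and give the original nodes a third label. This tree has $O(mt)$ nodes. Algorithm 1 and the final comparisons take $O(nt)$ steps. ∎

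### 4.4 Counting canonical matrices

Let $\tilde\nu(n,t)$ be the number of isomorphism classes of $t$-vines on $n$ variables. The case $t=1$ is due to Otter (1948), whose method we use. For $t\ge2$, let $R(z)$ count unlabelled rooted trees with $q=2^{t-1}$ edge colours, where $z$ marks edges. Such a tree consists of one multiset of branches for each colour, so
$$R(z)=B(z)^q,\qquad B(z)=\exp\sum_{i\ge1}\frac{z^iR(z^i)}{i}.$$

**Theorem 11.** *For $s\ge2$, put $g_s=2^{\binom{s-2}{2}}$ and define*
$$\sigma_2=\sigma_3=1,\qquad\sigma_{s+2}=2^{s-2}(g_s+\sigma_s).$$
*Then, for every $t\ge2$,*
$$2\sum_{n\ge t}\tilde\nu(n,t)z^{n-t}=g_tR(z)+\sigma_tR(z^2)^{1/2}-z\big(g_{t+1}R(z)^2-\sigma_{t+1}R(z^2)\big).\tag{7}$$

*Proof.* *Full vines.* To *orient* a full vine on $s\ge2$ variables, choose an endpoint of its top cell. An automorphism preserving the orientation fixes a central flag, and hence every variable. By (6), there are therefore $2\nu(s,s-1)/s!=g_s$ classes of oriented full vines.

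For now, define $\sigma_s$ as the number of these classes fixed by reversing the orientation. Then
$$2\tilde\nu(s,s-1)=g_s+\sigma_s.\tag{8}$$
A vine in a fixed class has a unique reversing automorphism $\tau$, and $\tau$ is an involution.

*A marked node.* By Theorem 9, the pairs $(V,A)$ with $A$ a central flag of length $t$ have generating function $g_tR(z)$. Replacing $A$ by the other central flag with the same top $K$ is an involution on their classes. Its orbits are the classes of pairs $(V,K)$.

For a flag $F$ with top $K$, let $\mathcal M_F$ be the multiset of coloured subtrees at those children $v$ of $K$ with $F_v=F$. It does not depend on $A$. If $V_K$ has a reversing automorphism $\tau$, the colour of $\tau F$ relative to $\tau A$ equals that of $F$ relative to $A$. By Theorem 9, the class of $(V,A)$ is therefore fixed exactly when $\tau$ exists and $\mathcal M_F=\mathcal M_{\tau F}$ for every $F$.

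Since $\tau$ exchanges the endpoints of $K$, it splits the $q$ flags into $q/2$ pairs. Each pair contributes $B(z^2)$. So vines with a marked node of $T_t$ have generating function
$$\tfrac12\big(g_tR(z)+\sigma_tR(z^2)^{1/2}\big).\tag{9}$$

*A marked edge.* Mark an edge $e=\{p,p'\}$ of $T_t$ and its endpoint $p$. As reference flags at $p$ and $p'$, use the two central flags of $e$ with their tops deleted. Repeat the proof of Theorem 9, stopping the removals at $V_e$. This identifies the classes of triples $(V,e,p)$ with triples consisting of an oriented full vine on $t+1$ variables and two coloured rooted trees. Their generating function is
$$g_{t+1}zR(z)^2.\tag{10}$$
Exchanging $p$ and $p'$ reverses the orientation and swaps the two trees. So vines with a marked edge of $T_t$ have generating function
$$\tfrac z2\big(g_{t+1}R(z)^2+\sigma_{t+1}R(z^2)\big).\tag{11}$$

Apply (D) to the automorphism group of each vine acting on $T_t$. In $(9)+(11)-(10)$ every class of vines is counted once, which gives (7).

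*The recursion.* We have $\sigma_2=\sigma_3=1$, because $g_2=g_3=1$. A $t$-vine on $t+2$ variables has a unique completion to a full vine. Expanding the equation for $R$ gives
$$R(z)=1+qz+\tfrac12(3q^2+q)z^2+\cdots.$$
By (8), the coefficient of $z^2$ in (7) yields
$$g_{t+2}+\sigma_{t+2}=\tfrac12g_t(3q^2+q)+\tfrac12q\sigma_t-2qg_{t+1}.$$
Substituting $g_{t+1}=qg_t/2$ and $g_{t+2}=q^2g_t/2$ leaves $\sigma_{t+2}=\frac q2(g_t+\sigma_t)$, as claimed. ∎

**Example 3.** Formulas (6) and (7) give the following values.

| $n$ | 4 | 5 | 6 | 7 |
|---|---|---|---|---|
| $\nu(n,2)$ | 24 | 320 | 6000 | 145152 |
| $\tilde\nu(n,2)$ | 2 | 5 | 15 | 49 |
| $\nu(n,3)$ | 24 | 480 | 15360 | 672000 |
| $\tilde\nu(n,3)$ | 2 | 6 | 30 | 171 |

For full vines on $4,\dots,8$ variables, (8) gives $2,6,40,560,17024$, in agreement with Joe et al. (2011).

### 4.5 The encoding theorem

**Theorem 12.** *For all $1\le t<n$, the following statements hold.*

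1. *The matrices of a $t$-vine correspond bijectively to its PEOs, and their number is given by (4).*
2. *A matrix with a prescribed diagonal can be built, or shown not to exist, in time $O(nt)$. A $t$-array can be validated and decoded in the same time.*
3. *Without a prescribed ordering, one can compute in time $O(nt)$ a matrix that is a complete isomorphism invariant of the vine.*
4. *The $t$-vines on $[n]$ are in bijection with the product set (5), and both directions take time $O(nt)$.*
5. *Their number is (6). For $t\geq2$, the number of their isomorphism classes is given by (7).*

*The time $O(nt)$ for building a matrix is optimal up to a constant factor.*

*Proof.* Statement 1 is Theorems 4 and 6. Statements 2, 3 and 4 are Theorems 5, 10 and 7. Statement 5 follows from Theorems 7 and 11. Optimality holds because every matrix has at least $nt/2$ nonzero entries. ∎

## 5 Conclusions

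For full vines, Theorem 12 lowers the cost of the Pfeifer–Kovács encoding from cubic to quadratic. It also replaces uniqueness for a given ordering by a single matrix for each isomorphism class. Both improvements hold in linear time at every truncation level, where we also obtain the exact numbers of matrices, vines and isomorphism classes.

The code (5) allows uniform random search over truncated structures without constructing the omitted trees. Our counting arguments use the connectedness of every $T_k$, and we have not extended them to vines whose levels are forests.
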